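# Recycling rejections in the quantum DPP sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathsf X$ be an $n\times r$ matrix with linearly independent unit columns, and let $a$ and $\kappa$ be the determinant and the condition number of $\mathsf X^\top\mathsf X$. The circuit of Fanuel and Bardenet (2025) reads each column once, and returns a sample of the projection determinantal point process (DPP) of $\mathsf X$ with probability $a$. We show that rejected runs can be recycled. After a small change to the loading step, a joint measurement of $M$ parallel runs returns an exact sample with probability $\mathbb P(\xi_1+\dots+\xi_r<M)$, for explicit independent geometric variables $\xi_i$. The number of runs needed thus drops from $1/a$ to $\mathcal O(1+\kappa\log(1/a))$. For $n>r$, no measurement of these runs that is independent of $\mathsf X$ and respects the support of the DPP accepts more often. We then prove that recycling nearly minimizes memory among all quantum algorithms that read the columns once, in the given order. For $n=3r$, any fixed total variation error in $(0,1)$ and large $D\le r$, the worst-case memory over matrices with $\kappa\le2$ and $a\ge e^{-D}$ is $rD^{1-o(1)}$ qubits.

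***Keywords—*** Determinantal point processes, Clifford loaders, Schur–Weyl duality, quantum streaming.

## 1 Introduction

Let $\mathsf X\in\mathbb R^{n\times r}$ have linearly independent unit columns $x_1,\dots,x_r$ spanning $V$. Write $G=\mathsf X^\top\mathsf X$ and $a=\det G$. The projection DPP with kernel $\Pi_V$, the orthogonal projector onto $V$, is the random subset $Y$ of $\{1,\dots,n\}$ with law
$$\mathbb P(Y=\mathtt C)=\det(\mathsf X_{\mathtt C:})^2/a,\qquad|\mathtt C|=r.$$

The usual classical sampler (Hough et al., 2006) and the first quantum samplers (Kerenidis and Prakash, 2022; Bardenet et al., 2024) start from an orthonormal basis of $V$. Fanuel and Bardenet (2025) removed this requirement. They apply one Clifford loader per column to $n$ qubits, measure, and reject unless they see $r$ particles. An accepted sample is exact, and acceptance has probability $a$. Amplitude amplification replaces the $1/a$ repetitions by $\mathcal O(1/\sqrt a)$ successive sweeps through the matrix. Both numbers can be exponential in $r$, even when $G$ is well conditioned.

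Without amplification, their circuit can forget each column once it is loaded. We ask how far the sampler can be improved while keeping this *one-pass* property. Running the repetitions side by side takes about $n/a$ qubits, whereas storing the matrix takes $nr$ numbers.

### 1.1 Contributions

Let $L$ be the strictly lower triangular part of $G$, and let $\kappa=\lambda_{\max}(G)/\lambda_{\min}(G)$. Our results are governed by
$$\Delta=\operatorname{tr}(LG^{-1}L^\top),\qquad\text{which satisfies}\qquad\log\frac1a\le\Delta\le\min\Big(\kappa\log\frac1a,\ \frac1a-1\Big).\tag{1}$$

**Optimal recycling.** A rejected run has too few particles, but all of them lie in $V$. We pool the particles of $M$ runs and extract $r$ of them in an antisymmetric state. For a slightly modified loading step, Theorem 3.2 gives the exact success probability, which is at least $1-\Delta/M$. Theorem 3.3 shows that, for $n>r$, this is the optimum over all measurements of these runs that do not depend on $\mathsf X$ and never output a set of probability zero. Recycling also applies to the unmodified circuit (Proposition 3.4).

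The measurement is weak Schur sampling, a standard tool used for instance to purify qubits (Cirac et al., 1999). Iyer et al. (2026) use a Schur transform to test Slater determinants. Our optimality argument is modeled on the one-sided rank test of O'Donnell and Wright (2015). To our knowledge, the use of this measurement to recycle DPP runs, and the resulting acceptance law, are new.

**A nearly matching memory lower bound.** Theorem 4.1 covers all one-pass quantum algorithms, whether or not they use loaders. Take $n=3r$, a fixed error in $(0,1)$, and large $D\le r$. On matrices with $\Delta\le D$, the $\mathcal O(rD)$ qubits used by recycling are optimal in the worst case, up to a factor $\mathcal O(\log^8D)$. On matrices with $\kappa\le2$ and $a\ge e^{-D}$, they are optimal up to $e^{\mathcal O(\sqrt{\log D})}$. In particular, if only $\kappa\le2$ is assumed, then $r^{2-o(1)}$ qubits are necessary. Proposition 4.4 shows that the logarithmic dependence on $1/a$ is lost when $\kappa$ is unrestricted.

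The closest bounds we know concern classical memory or communication: Dagan et al. (2019) for finding null vectors in a stream, and Montanaro (2019) and Kretschmer et al. (2025) for sampling problems. Our hard instance is an interleaved group product, an object studied by Gowers and Viola (2015) and Arunachalam et al. (2023).

The resources considered here are runs and memory. We make no claim of a running-time advantage over classical samplers.

### 1.2 Notations

For a real subspace $U\subseteq\mathbb R^n$, let $\mathcal F(U)$ be the exterior algebra of its complexification. The Jordan–Wigner representation identifies $\mathcal F(\mathbb R^n)$ with $n$ qubits, and the particle number with the Hamming weight. We write $|\emptyset\rangle$ for the vacuum, and $c^*(u)$, $c(u)$ for the creation and annihilation operators. The Clifford loader of a unit vector $x$ is $\mathcal C(x)=c(x)+c^*(x)$. A matrix $Z$ acts on $\mathcal F(\mathbb R^n)$ by $\Lambda(Z)=\bigoplus_N\wedge^NZ$. Standard representation theory is used as in Goodman and Wallach (2009).

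## 2 Loading the columns with refills

### 2.1 Quasi-free states

For a real symmetric matrix $0\preceq K\preceq I$, let $\rho_K$ be the state in which the eigenmodes of $K$ are occupied independently, with probabilities given by the eigenvalues. It is continuous in $K$, and for $K\prec I$,
$$\rho_K=\det(I-K)\,\Lambda\big(K(I-K)^{-1}\big).\tag{2}$$
If $(u_i)$ is a real orthonormal basis and $b_i=c(u_i)$, Wick's theorem gives
$$\operatorname{tr}\big(\rho_K\,b_{i_N}^*\cdots b_{i_1}^*b_{j_1}\cdots b_{j_N}\big)=\det\big[u_{i_\alpha}^\top Ku_{j_\beta}\big]_{\alpha,\beta}\tag{3}$$
for increasing lists of indices. These expectations determine $\rho_K$ among the states that commute with the particle number.

### 2.2 State preparation

A loader either creates or removes a particle. We call *refill with $x$* the following operation: measure the Hamming weight, apply $\mathcal C(x)$, measure the weight again, and apply $\mathcal C(x)$ once more if the weight went down.

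**Lemma 2.1.** *A refill with $x$, with its outcomes forgotten, maps $\rho_K$ to $\rho_{K'}$, where*
$$K'=xx^\top+(I-xx^\top)K(I-xx^\top).$$

*Proof.* On states commuting with the particle number, the Kraus operators are $c^*(x)$ and $\mathcal C(x)c(x)=c^*(x)c(x)$. The output commutes with the particle number and has the mode $x$ occupied.

Take $u_1=x$ and evaluate a monomial as in (3) on the output. If the index $1$ is in exactly one list, the expectation vanishes. If it is in both lists, it can be deleted from both. If it is in neither, the monomial commutes with the Kraus operators and keeps its former expectation. The minors of $K'$ obey the same three rules. ∎

We need one matrix identity, a form of the WY representation of Schreiber and Van Loan (1989). For $\omega\in\{1,2\}$, set
$$T_j=(I-\omega x_rx_r^\top)\cdots(I-\omega x_{j+1}x_{j+1}^\top),\qquad y_j=T_jx_j,\qquad Y_\omega=[y_1,\dots,y_r].$$
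From $T_r=I$ and $T_{i-1}=T_i-\omega y_ix_i^\top$, we get $T_j=I-\omega\sum_{i>j}y_ix_i^\top$. Applying this to $x_j$, and also taking $j=0$, we find
$$\mathsf X=Y_\omega(I+\omega L),\qquad I-T_0=\omega\,\mathsf X(I+\omega L)^{-1}\mathsf X^\top.\tag{4}$$

A *run* starts from the vacuum and refills with $x_1,\dots,x_r$. Denote its final state by $\rho(\mathsf X)$.

**Proposition 2.2 (State after one run).** *We have $\rho(\mathsf X)=\rho_K$, where $K$ has range $V$ and $Kx_r=x_r$. If $p_1,\dots,p_r$ are the nonzero eigenvalues of $K$, then the numbers $1/p_i-1$ are the eigenvalues of $LG^{-1}L^\top$, and*
$$\prod_ip_i=a,\qquad\sum_i\Big(\frac1{p_i}-1\Big)=\Delta\le\frac{\|G-I\|_F^2}{2\lambda_{\min}(G)}.\tag{5}$$
*Moreover, the bounds in (1) hold.*

*Proof.* Iterating Lemma 2.1 gives $K=Y_1Y_1^\top$ and $Kx_r=x_r$. By (4), $Y_1=\mathsf X(I+L)^{-1}$. Thus $K$ has range $V$, and $\prod p_i=\det Y_1^\top Y_1=a$. The matrix $(Y_1^\top Y_1)^{-1}$ is similar to
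$$G^{-1}(I+L)^\top(I+L)=I+G^{-1}L^\top L,$$
which identifies the eigenvalues. The inequality in (5) follows from $2\|L\|_F^2=\|G-I\|_F^2$.

With $\delta_i=1/p_i-1\ge0$, we have $1+\Delta\le\prod(1+\delta_i)=1/a\le e^\Delta$. Finally, the eigenvalues $\lambda_i$ of $G$ sum to $r$, so that
$$\log\frac1a=\sum_i(\lambda_i-1-\log\lambda_i)\ge\sum_i\frac{(\lambda_i-1)^2}{2\max(1,\lambda_i)}\ge\frac{\|G-I\|_F^2}{2\lambda_{\max}(G)}.$$
Together with (5), this gives $\Delta\le\kappa\log(1/a)$. ∎

A single run therefore has $r$ particles with probability $a$, exactly as without refills. The gain will come from measuring several runs jointly.

## 3 Recycling the rejected runs

### 3.1 Pooling the particles

Once the weights $N_1,\dots,N_M$ of $M$ registers have been measured, their state lies in $\bigotimes_\mu\wedge^{N_\mu}\mathbb C^n\subseteq(\mathbb C^n)^{\otimes N}$, where $N=\sum_\mu N_\mu$. Schur–Weyl duality gives
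$$(\mathbb C^n)^{\otimes N}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda.$$
Here $\lambda$ ranges over Young diagrams, and $\mathcal Q_\lambda$, $\mathcal P_\lambda$ are irreducible representations of $GL_n$ and of the symmetric group $S_N$.

If $\lambda$ has $r$ rows, fix a standard tableau with $1,\dots,r$ in its first column. Let $t_\lambda\in\mathcal P_\lambda$ be the corresponding vector of Young's orthogonal basis. Permutations of $\{1,\dots,r\}$ act on $t_\lambda$ by their sign.

> **Algorithm 1.** Recycling sampler for $\mathrm{DPP}(\Pi_V)$.
>
> 1. Prepare $M$ registers of $n$ qubits in the vacuum.
> 2. For $j=1,\dots,r$, read $x_j$, refill every register with it, and forget it.
> 3. Measure the weights and view the state in $(\mathbb C^n)^{\otimes N}$.
> 4. Measure $\lambda$. Reject unless it has $r$ rows.
> 5. Reset the factor $\mathcal P_\lambda$ to $t_\lambda$.
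> 6. Measure the first $r$ tensor factors, and output the set of results.

Steps 3–6 do not depend on $\mathsf X$. They can be implemented to accuracy $\delta$ with $\mathrm{poly}(n,M,\log(1/\delta))$ gates, using the antisymmetrization circuit of Berry et al. (2018) and the Schur transform of Bacon et al. (2007). Exactness below refers to the ideal operations.

**Lemma 3.1 (Exactness).** *Apply Steps 3–6 to any state supported on $\mathcal F(V)^{\otimes M}$. Conditionally on acceptance, the output has law $\mathrm{DPP}(\Pi_V)$.*

*Proof.* The Kraus operators of Steps 4 and 5 commute with $GL_n$, so they are linear combinations of permutations of the tensor factors. Hence they preserve $V^{\otimes N}$. After Step 5, the state is supported on $\wedge^rV\otimes V^{\otimes(N-r)}$. The space $\wedge^rV$ is the line spanned by the unit vector $x_1\wedge\dots\wedge x_r/\sqrt a$. Measuring it gives the set $\mathtt C$ with probability $\det(\mathsf X_{\mathtt C:})^2/a$. ∎

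### 3.2 The acceptance probability

**Theorem 3.2 (Acceptance law).** *Let $0\preceq K\preceq I$ have range $V$ and nonzero eigenvalues $p_1,\dots,p_r$. Let $\xi_1,\dots,\xi_r$ be independent, with $\mathbb P(\xi_i=j)=p_i(1-p_i)^j$ for $j\ge0$. On $\rho_K^{\otimes M}$, Steps 3–6 accept with probability*
$$\mathbb P(\xi_1+\dots+\xi_r<M).\tag{6}$$
*In particular, Algorithm 1 rejects with probability at most $\Delta/M$.*

Before giving the proof, we interpret (6). Plain rejection waits for $r$ coins to land heads simultaneously. Recycling behaves as if each coin were tossed until it lands heads, and charges one extra run for each tail. For Algorithm 1, the sum has mean $\Delta$ and variance at most $\Delta/\min_ip_i$. There is thus a sharp threshold at $M=\Delta$ whenever $\Delta\min_ip_i\to\infty$.

*Proof.* By continuity, we may assume that the $p_i$ are distinct and less than $1$. Put $q_i=1-p_i$ and $z_i=p_i/q_i$. Expand the character of $GL(V)$ on $\mathcal F(V)^{\otimes M}$ in Schur polynomials:
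$$\prod_{i=1}^r(1+z_i)^M=\sum_\lambda m_\lambda s_\lambda(z).$$
By (2), the diagram $\lambda$ is observed with probability $m_\lambda s_\lambda(z)\prod_iq_i^M$. Multiplying the expansion by the Vandermonde determinant gives
$$\det\big[z_i^{\,j}(1+z_i)^M\big]=\sum_\lambda m_\lambda\det\big[z_i^{\,j+\lambda_{r-j}}\big],$$
with rows $1\le i\le r$ and columns $0\le j<r$.

Call a monomial *full* if it contains all $r$ variables. On the right, a term with $\lambda_r\ge1$ has only full monomials, and a term with $\lambda_r=0$ has none. On the left, split the column $j=0$ as $1+((1+z_i)^M-1)$. The first resulting determinant has no full monomial, and the second has only full monomials. The first determinant is therefore the sum of the terms with $\lambda_r=0$.

Since $q_i(1+z_i)=1$, we obtain
$$\mathbb P(\text{reject})=\frac{\det[\,q_i^M,z_i,\dots,z_i^{r-1}]}{\det[\,1,z_i,\dots,z_i^{r-1}]}.$$
By Cramer's rule, this is the value at $0$ of the polynomial of degree less than $r$ that equals $q_i^M$ at each $z_i$. Lagrange's formula then yields
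$$\mathbb P(\text{reject})=\sum_i\gamma_iq_i^M,\qquad\gamma_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i}=\prod_{j\ne i}\frac{p_jq_i}{q_i-q_j}.$$
The same coefficients appear in the partial fraction expansion
$$\mathbb E\,t^{\xi_1+\dots+\xi_r}=\prod_j\frac{p_j}{1-q_jt}=\sum_i\gamma_i\frac{p_i}{1-q_it}.$$
Summing the coefficients of $t^j$ for $j\ge M$ gives $\mathbb P(\sum\xi_i\ge M)=\sum_i\gamma_iq_i^M$, which proves (6). The last claim follows from (5) and Markov's inequality. ∎

### 3.3 Optimality of the measurement

Consider a measurement on $Mn$ qubits whose outcomes are "reject" and the $r$-subsets of $\{1,\dots,n\}$. Call it *valid* if, for every $\mathsf X$, its outcome on $\rho(\mathsf X)^{\otimes M}$ is almost surely not a set $\mathtt C$ with $\det\mathsf X_{\mathtt C:}=0$. This is weaker than asking for exact samples.

**Theorem 3.3.** *Let $n>r$. For every valid measurement and every $\mathsf X$, the acceptance probability on $\rho(\mathsf X)^{\otimes M}$ is at most that of Algorithm 1.*

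*Proof.* For $r=1$, Algorithm 1 always accepts, so let $r\ge2$. Write $x=x_r$, and let $E_{\mathtt C}\succeq0$ be the effect of the outcome $\mathtt C$. For a subspace $U\ni x$, let $\mathcal H(U)$ be the subspace of $\mathcal F(U)^{\otimes M}$ in which $x$ is occupied in every register. The state $\rho(\mathsf X)^{\otimes M}$ is supported on $\mathcal H(V)$.

First, we show that $E_{\mathtt C}$ vanishes on $\mathcal H(U)$ whenever $\dim U=r-1$. Pick $j\notin\mathtt C$, and an $r$-dimensional space $V'$ containing $U$ and the coordinate vector $e_j$. Choose a basis $\mathsf X'$ of $V'$ made of unit vectors, ending with $x$, in which no two vectors are orthogonal. Its matrix $L$ has rank $r-1$. By Proposition 2.2, $x$ is then the only mode that is surely occupied, so the support of $\rho(\mathsf X')^{\otimes M}$ is all of $\mathcal H(V')$. Since $e_j\in V'$, we have $\det\mathsf X'_{\mathtt C:}=0$. Validity forces $E_{\mathtt C}$ to vanish on $\mathcal H(V')\supseteq\mathcal H(U)$.

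Second, let $P$ be the projector onto the diagrams with fewer than $r$ rows. It commutes with every $\Lambda(Z)^{\otimes M}$. Hence it preserves $\mathcal H(V)$ and, by (2) and continuity, it commutes with $\rho(\mathsf X)^{\otimes M}$.

Fix an orthonormal basis $x,u_2,\dots,u_r$ of $V$. The space $P\mathcal H(V)$ is a polynomial representation of the real group $GL(V\cap x^\perp)$, so it is spanned by translates of highest weight vectors. Let $\phi$ be such a vector. The operators that move a particle into $x$ also kill $\phi$, because $x$ is occupied in every register. Thus $\phi$ is a highest weight vector for $GL(V)$, and its weight is its diagram $\lambda$. As $\lambda_r=0$, the mode $u_r$ is empty in every register. So $\phi$ and each of its translates lie in some $\mathcal H(U)$ with $\dim U=r-1$.

It follows that $E_{\mathtt C}P\rho(\mathsf X)^{\otimes M}=0$ for all $\mathtt C$. The acceptance probability is thus at most $\operatorname{tr}((I-P)\rho(\mathsf X)^{\otimes M})$, which is that of Algorithm 1. ∎

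### 3.4 Recycling without refills

The original circuit prepares $|\mathrm{columns}(\mathsf X)\rangle=\mathcal C_{\mathsf X}|\emptyset\rangle$, where $\mathcal C_{\mathsf X}=\mathcal C(x_1)\cdots\mathcal C(x_r)$. Following Fanuel and Bardenet (2025, Section 4.1), let $\pm\mathrm i\nu_j$ be the nonzero eigenvalues of $S=G^{-1/2}(L^\top-L)G^{-1/2}$. Since $I-S=G^{-1/2}(I+2L)G^{-1/2}$, we have $1/a=\prod_j(1+\nu_j^2)$. Here too, recycling turns the product into a sum.

**Proposition 3.4.** *There is a measurement of $2M$ copies of $|\mathrm{columns}(\mathsf X)\rangle$, independent of $\mathsf X$, that rejects with probability at most $2\sum_j\nu_j^2/M$ and otherwise outputs an exact sample of $\mathrm{DPP}(\Pi_V)$.*

*Proof.* Take $\omega=2$ in (4). The anticommutation relations give
$$\mathcal C_{\mathsf X}^*\,c(u)\,\mathcal C_{\mathsf X}=\tfrac{(-1)^r}2\big[c((T_0+I)u)+c^*((T_0-I)u)\big].$$
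With $Q=\mathsf XG^{-1/2}$, identity (4) reads $(I-T_0)/2=Q(I-S)^{-1}Q^\top$. In one copy, we thus have $\langle c^*(u)c(v)\rangle=u^\top Kv$, where $K=Q(I+SS^\top)^{-1}Q^\top$.

Each copy has a definite parity. Two copies therefore form a state of $2n$ modes that satisfies Wick's theorem, with no two-point correlation between the copies. Consider the modes $b_j=(c_j^{(1)}+\mathrm ic_j^{(2)})/\sqrt2$. They satisfy $\langle b_j^*b_k\rangle=K_{jk}$, while the contributions of the two copies to $\langle b_jb_k\rangle$ cancel. These modes are in the state $\rho_K$, and fixed fermionic beam splitters move them into one register.

Now apply Lemma 3.1 and Theorem 3.2 to the $M$ resulting registers, with $\mathbb E\sum\xi_i=\|S\|_F^2=2\sum_j\nu_j^2$. ∎

### 3.5 Example: uniform spanning trees

Take a connected simple graph with $n$ edges, a root $\varrho$ and $r$ other nodes. Let $\mathsf X$ be its column-normalized incidence matrix, with the root column removed. The DPP is then the uniform spanning tree. In absolute value, $L$ is entrywise dominated by the normalized adjacency matrix, so $\|L\|\le1$ and
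$$\Delta\le\operatorname{tr}G^{-1}=\sum_{v\ne\varrho}\deg(v)R_{\mathrm{eff}}(v,\varrho)\le2nr,$$
where $R_{\mathrm{eff}}$ is the effective resistance. Polynomially many runs thus suffice for every graph. This includes the barbell graphs for which Fanuel and Bardenet found $1/a$ to be exponential.

They also noted that $a$ is the probability that the algorithm of Wilson (1996) erases nothing. This observation extends to all $M$ when the graph is bipartite and the nodes of one side are listed first.

Let $\mu_i$ be the nonzero singular values of the off-diagonal block of $G$. The nonzero eigenvalues of $LG^{-1}L^\top$ are $\mu_i^2/(1-\mu_i^2)$, so the corresponding $p_i$ equal $1-\mu_i^2$. By Marchal (2000), the number $J$ of steps erased by Wilson's algorithm satisfies
$$\mathbb E\,t^J=\frac{\det(I-P_\varrho)}{\det(I-tP_\varrho)}=\prod_i\frac{1-\mu_i^2}{1-t^2\mu_i^2},$$
where $P_\varrho$ is the transition matrix of the walk killed at $\varrho$. Thus $J$ has the law of $2\sum\xi_i$. In this case, *Algorithm 1 accepts with exactly the probability that Wilson's algorithm erases fewer than $2M$ steps.*

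## 4 A memory lower bound for one-pass samplers

### 4.1 Model and statement

A *one-pass sampler with memory $s$* holds $s$ qubits, initially in a fixed state. For $j=1,\dots,r$, it applies a quantum channel that may depend in any measurable way on $j$ and on the exact entries of $x_j$. A final measurement produces a subset. Time and scratch space within a step are free. Only what is carried from one column to the next is counted.

For a class $\mathcal X$ of matrices, let $s_\epsilon(\mathcal X)$ be the least memory that achieves total variation error at most $\epsilon$ on every $\mathsf X\in\mathcal X$. All classes below consist of $3r\times r$ matrices with linearly independent unit columns.

**Theorem 4.1 (Memory of one-pass samplers).** *For every $\epsilon\in(0,1)$, there is a constant $C$ such that, whenever $C\le D\le r$,*
$$rD\,e^{-C\sqrt{\log D}}\ \le\ s_\epsilon\big(\{\kappa\le2,\ a\ge e^{-D}\}\big)\ \le\ CrD,\tag{7}$$
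$$\frac{rD}{C\log^8D}\ \le\ s_\epsilon\big(\{\Delta\le D\}\big)\ \le\ CrD.\tag{8}$$

For the upper bounds, note that $\Delta\le2D$ on both classes by (1). Run Algorithm 1 with $M=\lceil2D/\epsilon\rceil$, and output any set upon rejection.

For the lower bounds, we build a DPP whose samples are correlated with the diagonal of a long product of orthogonal matrices. All the odd factors of the product arrive before the even ones. We then show that a small quantum memory cannot produce this correlation.

### 4.2 The hard instance

Fix $\tau\in(0,1]$ and integers $\ell,d\ge2$ and $k\ge1$, with $2kd\ell\le r$.

A *chain* has sites $0,\dots,2d$, each made of $\ell$ rows, and links $1,\dots,2d$. Link $i$ carries an independent Haar matrix $O_i\in O(\ell)$. It contributes $\ell$ unit columns, given by the block $\tau I/\sqrt{1+\tau^2}$ at site $i-1$ and the block $-O_i/\sqrt{1+\tau^2}$ at site $i$.

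For each $j$, we then replace the $j$th rows of sites $0$ and $2d$ by their sum and their difference, both divided by $\sqrt2$. We call the sum a *marked row*. This last operation does not change the Gram matrix.

After an orthogonal change of basis in each link, the Gram matrix of a chain is a tridiagonal Toeplitz matrix tensored with $I_\ell$. Its eigenvalues, each of multiplicity $\ell$, are
$$1+\frac{2\tau}{1+\tau^2}\cos\frac{j\pi}{2d+1},\qquad1\le j\le2d.\tag{9}$$

Before the rows are combined, the vectors orthogonal to the columns of a chain are those of the form $(v,\tau O_1v,\dots,\tau^{2d}Wv)$, where $W=O_{2d}\cdots O_1$. The $j$th marked row is therefore absent from the DPP sample with probability
$$\alpha+\beta W_{jj},\qquad\alpha=\frac{1+\tau^{4d}}{2\zeta},\quad\beta=\frac{\tau^{2d}}\zeta,\quad\zeta=\sum_{i=0}^{2d}\tau^{2i}.\tag{10}$$

A *block* consists of $k$ independent chains. We take $b=\lfloor r/(kd\ell)\rfloor-1\ge r/(3kd\ell)$ independent blocks, with all chains on disjoint rows. For $u\in\{1,\dots,b\}$, the $u$th instance is a stream in two parts.

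1. The first part contains the odd links of all blocks, and $r-(b+1)kd\ell$ coordinate vectors on fresh rows. It does not depend on $u$.
2. The second part contains the even links of block $u$ only.

This makes $r$ columns and at most $3r$ rows, and we pad with zero rows. The matrix $G$ has $2kd\ell$ eigenvalues given by (9), and all the others equal $1$.

Fix $u$. Let $A$ and $B$ collect the odd and the even links of block $u$. For each of its $k\ell$ marked rows $\sigma$, let $w_\sigma=w_\sigma(A,B)$ be the corresponding entry $W_{jj}$. For an output $\mathtt C$, define
$$T=\sum_\sigma w_\sigma\,\eta_\sigma,\qquad\eta_\sigma=1(\sigma\notin\mathtt C)-\alpha\in[-1,1].$$

**Lemma 4.2.** *If $\mathtt C$ is drawn from the DPP of this random instance, then $\mathbb P(T<\beta k/2)\le16/(\beta^2k)$.*

*Proof.* The indicators of a DPP with real symmetric kernel $K$ have covariance matrix $\operatorname{Diag}(K)-K\circ K\preceq I$, where $\circ$ is the entrywise product. Put $\Sigma=\sum_\sigma w_\sigma^2$. Given the instance, $T$ has mean $\beta\Sigma$ by (10), and variance at most $\Sigma$.

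The products $W$ of the $k$ chains are independent Haar matrices, with $\mathbb EW_{jj}^2=1/\ell$ and $\mathbb EW_{jj}^4\le3/\ell^2$. Thus $\mathbb E\Sigma=k$ and $\operatorname{Var}\Sigma\le3k$. Hence $\mathbb ET=\beta k$ and $\operatorname{Var}T\le4k$. Chebyshev's inequality concludes. ∎

### 4.3 An operator moment bound

**Lemma 4.3.** *Let $H_{B,\sigma,\sigma'}$ be Hermitian matrices of norm at most $1$ that do not depend on $A$, and set*
$$F(A)=\sum_{\sigma\ne\sigma'}\mathbb E_B\big[w_\sigma w_{\sigma'}H_{B,\sigma,\sigma'}\big].$$
*For every even integer $m\ge\ell$,*
$$\big\|\mathbb E_AF(A)^m\big\|^{1/m}\le(k\ell)^2\,(4m/\ell^2)^{(d-1)/2}.$$

The bound does not depend on the size of the matrices $H$. The first step of the proof, a high moment followed by Cauchy–Schwarz, is familiar from the analysis of two-source extractors (Raz, 2005). Here it removes all the operators from the problem.

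*Proof.* Let $y=(B,\sigma,\sigma')$, where the ordered pair of distinct marked rows is uniform, and put $\chi(A,y)=w_\sigma w_{\sigma'}$. Then $F(A)$ equals $\mathbb E_y[\chi(A,y)H_y]$ times a factor of at most $(k\ell)^2$.

Expand the $m$th power with independent $y_1,\dots,y_m$, and use $\|H_{y_1}\cdots H_{y_m}\|\le1$. We get
$$\frac{\|\mathbb E_AF(A)^m\|}{(k\ell)^{2m}}\le\mathbb E_{y_1,\dots,y_m}\Big|\mathbb E_A\prod_{t=1}^m\chi(A,y_t)\Big|\le\big(\mathbb E_{A,A'}R(A,A')^m\big)^{1/2},$$
where $A'$ is an independent copy of $A$ and $R(A,A')=\mathbb E_y[\chi(A,y)\chi(A',y)]$. It remains to prove $\|R\|_{L^m}\le(4m/\ell^2)^{d-1}$. By the triangle inequality, we may fix $\sigma\ne\sigma'$.

We first write $\chi$ in terms of functions $f_\pi(W)=\langle v,\pi(W)v\rangle$, where $v$ is a unit vector and $\pi$ is an absolutely irreducible orthogonal representation.

- If $\sigma,\sigma'$ are in different chains, then $\chi=f_\pi$ for the representation $\mathbb R^\ell\otimes\mathbb R^\ell$ of $O(\ell)\times O(\ell)$. In this case $W$ and $O_i$ denote pairs of matrices.
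- If they are in the same chain, then $\chi=W_{jj}W_{j'j'}$ with $j\ne j'$. This is the average of two functions $f_\pi$, for the representations of $O(\ell)$ on antisymmetric tensors and on traceless symmetric tensors. The cross terms in $R$ vanish by Schur orthogonality in $O_{2d}$.

Let $W'$ be the product built from $(A',B)$, and put $C_i=O_{2i-1}'^\top O_{2i-1}$. The $C_i$ are independent and Haar. Average over $O_{2d}$, and then over $O_{2d-2},\dots,O_2$ in turn. Schur's lemma gives
$$\mathbb E_B\big[f_\pi(W)f_\pi(W')\big]=\frac{\langle v,\pi(C_1)v\rangle}{\dim\pi}\prod_{i=2}^d\frac{\operatorname{tr}\pi(C_i)}{\dim\pi}.$$
The prefactor has absolute value at most $1$. By independence, it suffices to bound the $L^m$ norm of each normalized character by $4m/\ell^2$.

Let $t=\operatorname{tr}C$ for a Haar matrix $C\in O(\ell)$. The moment $\mathbb Et^{2m}$ is the dimension of the invariant subspace of $(\mathbb R^\ell)^{\otimes2m}$, which is spanned by pairings. Thus $\mathbb Et^{2m}\le(2m-1)!!\le m^m$, that is, $\|t^2\|_{L^m}\le m$.

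The three normalized characters are
$$\frac{tt'}{\ell^2},\qquad\frac{t^2-\operatorname{tr}C^2}{\ell^2-\ell},\qquad\frac{t^2+\operatorname{tr}C^2-2}{\ell^2+\ell-2},$$
where $t'$ is an independent copy of $t$. Since $|\operatorname{tr}C^2|\le\ell$, each has $L^m$ norm at most $2(m+\ell)/\ell^2\le4m/\ell^2$. ∎

### 4.4 Proof of the lower bounds in Theorem 4.1

Set $k=\lceil64/(\beta^2(1-\epsilon))\rceil$, and let $m$ be the largest even integer such that
$$m\le\frac{\ell^2}4(2k\ell^2)^{-2/(d-1)}.\tag{11}$$
Assume that $m\ge\ell$. We first show that a sampler with error at most $\epsilon$ on all the instances of Section 4.2 has memory
$$s\ge b\Big(\frac{(1-\epsilon)m}4-1\Big).\tag{12}$$

Fix $u$. Let $\rho_A$ be the state of the memory after the first part of the stream, averaged over the other blocks. The rest of the algorithm is a measurement $(E_{B,\mathtt C})_{\mathtt C}$ of this state. Define
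$$\Theta(A)=\mathbb E_B\sum_{\mathtt C}1(T\ge\beta k/2)\,E_{B,\mathtt C},$$
so that $0\preceq\Theta(A)\preceq I$. Lemma 4.2 and the accuracy of the sampler give
$$\mathbb E_A\operatorname{tr}\big(\rho_A\Theta(A)\big)\ge1-\epsilon-\frac{16}{\beta^2k}.\tag{13}$$

Now bound the indicator by $4T^2/(\beta k)^2$, and expand the square. For every $A$, we have $\mathbb E_B\sum_\sigma w_\sigma^2=k$. Hence
$$\Theta(A)\preceq\frac4{\beta^2k^2}\big(kI+F(A)\big),$$
where $F$ is as in Lemma 4.3, with $H_{B,\sigma,\sigma'}=\sum_{\mathtt C}\eta_\sigma\eta_{\sigma'}E_{B,\mathtt C}$.

Let $P_A$ be the spectral projector of $F(A)$ onto $(k,\infty)$. Since $m$ is even, Lemma 4.3 and (11) yield
$$\mathbb E_AP_A\preceq\mathbb E_A\big(F(A)/k\big)^m\preceq2^{-m}I.\tag{14}$$
On the other hand, the positivity of $\Theta(A)$ gives
$$\Theta(A)\preceq2P_A\Theta(A)P_A+2(I-P_A)\Theta(A)(I-P_A)\preceq2P_A+\frac{16}{\beta^2k}I.$$
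By (13) and the choice of $k$, it follows that $\mathbb E_A\operatorname{tr}(\rho_AP_A)\ge(1-\epsilon)/4$.

The test $P_A$ thus accepts the joint state of $A$ and the memory with probability at least $(1-\epsilon)/4$. By (14), it accepts the product of their marginals with probability at most $2^{-m}$. By the data processing inequality for relative entropy, their mutual information is at least $(1-\epsilon)m/4-1$ bits.

This holds for every $u$, and the first part of the stream is the same for all $u$. The blocks are independent, so the $b$ mutual informations sum to at most the information that the memory has on all blocks together. The latter is at most $s$, which proves (12).

It remains to choose the parameters. Implicit constants depend on $\epsilon$ only, and $D$ is large.

*For (7),* take $\tau=1/6$, $d=1+\lceil\sqrt{\log D}\rceil$ and $\ell=\lfloor D/(2kd)\rfloor$. By (9), the spectrum of $G$ lies in $[2/3,4/3]$. Thus $\kappa\le2$ and $\log(1/a)\le2kd\ell\log(3/2)\le D$. Since $\beta\ge36^{-d}/2$, we have $k=e^{\mathcal O(d)}$. Hence $\ell=De^{-\mathcal O(d)}$ and $m=D^2e^{-\mathcal O(d)}\ge\ell$. As $b\ge2r/(3D)$, inequality (12) gives (7).

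*For (8),* take $\tau=1$, $d=1+\lceil\log D\rceil$ and $\ell=\lfloor D/(5kd^3)\rfloor$. By (9), $\lambda_{\min}(G)\ge2/(2d+1)^2$ and $\|G-I\|_F^2\le2kd\ell$. So (5) gives $\Delta\le5kd^3\ell\le D$. Here $\beta=1/(2d+1)$ and $k=\mathcal O(d^2)$. Since $2k\ell^2\le D^2$, we have $m\ge\ell^2/(4e^4)-2\ge\ell$. Inequality (12) gives $s=\Omega(r\ell/(kd))=\Omega(rD/d^8)$. ∎

### 4.5 Example: ill-conditioned matrices

The next example shows that the assumption on $\kappa$ in (7) cannot be dropped.

**Proposition 4.4.** *There is an absolute constant $c>0$ such that, for $r\ge2$ and $0<a_0\le1/120$,*
$$s_{1/3}\big(\{a\ge a_0\}\big)\ge c\,r\min\big(r,\ a_0^{-1/2}\big).$$

*Proof.* Let $\ell=\lfloor\min(r/2,(120a_0)^{-1/2})\rfloor$. Take $\lfloor r/(2\ell)\rfloor$ blocks on disjoint rows. Each has coordinate vectors $e_i,f_i,h_i$ for $1\le i\le\ell$, and encodes $\ell^2$ bits $z_{ij}\in\{0,1\}$ in the vectors
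$$v_i=e_i+\frac1{4\ell}h_i+\frac1\ell\sum_jz_{ij}f_j.$$
Stream an orthonormal basis of the span of these vectors, block by block. Add fresh coordinate vectors to reach $r-\ell$ columns. To query the bit $z_{ij}$ of some block, append its vector $e_i$ and its vectors $f_{j'}$ with $j'\ne j$.

Consider the matrix formed by $v_1,\dots,v_\ell$ and the appended columns. Its minor on the rows $e_1,\dots,e_\ell$, $h_i$ and $(f_{j'})_{j'\ne j}$ is $\pm1/(4\ell)$. Orthonormalizing the $v$'s divides the Gram determinant by at most $\prod_{i'}\|v_{i'}\|^2\le e^2$. By the Cauchy–Binet formula, $a\ge1/(16e^2\ell^2)\ge a_0$.

If $z_{ij}=0$, then $h_i\in V$, so the row $h_i$ is always sampled. If $z_{ij}=1$, the vector
$$h_i-\frac14f_j+\frac1{4\ell}\sum_{i'\ne i}z_{i'j}e_{i'}$$
is orthogonal to $V$ and has squared norm at most $9/8$. The row $h_i$ is then absent with probability at least $8/9$.

A sampler with error $1/3$ therefore recovers any chosen bit from its memory with probability at least $5/9$. By Nayak (1999), a quantum encoding of $N$ bits with this property needs $(1-H_2(5/9))N$ qubits, where $H_2$ is the binary entropy. Here $N\ge r\ell/4$. ∎

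## 5 Conclusion

The factor $1/a$ in the rejection sampler comes from examining each run separately. Measuring the runs jointly replaces the product $\prod_i1/p_i$ by the sum $\Delta=\sum_i(1/p_i-1)$, and the samples remain exact. In the regime of Theorem 4.1, no one-pass quantum algorithm uses much less memory in the worst case.

We have not removed the lower-order gaps in (7) and (8). When only $a$ is constrained, with $a\le1/120$ and error $1/3$, the one-pass memory lies between $\Omega(r\min(r,1/\sqrt a))$ and $\mathcal O(r/a)$, and we do not know its order. It would also be interesting to find the trade-off between memory and passes obtained by combining recycling with amplitude amplification.
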